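\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,fullpage}
\usepackage[linesnumbered,vlined,boxruled]{algorithm2e}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{claim}{Claim}
\newtheorem{corollary}{Corollary}
\newcommand{\eps}{\epsilon}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\bid}{\mathrm{bid}}
\newcommand{\view}{\mathrm{view}}
\newcommand{\twr}{\mathrm{twr}}
\newcommand{\Tighten}{\textsc{Tighten}}
\newcommand{\cA}{\mathcal{A}}

\begin{document}

\title{A Deterministic Distributed $2$-Approximation for Weighted Vertex Cover in $O(\log\alpha+\log^* n)$ Rounds\\ on Graphs of Arboricity $\alpha$}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a deterministic CONGEST algorithm for Minimum Weight Vertex Cover with polynomially bounded weights. Given an upper bound $\alpha$ on the arboricity, it finds a $2$-approximation, and in fact a $(2-\Omega(\alpha^{-2}))$-approximation, in $O(\log\alpha+\log^* n)$ rounds, whatever the maximum degree. The best earlier bound that does not depend on the degree is $O(\log n)$, even for constant $\alpha$.

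The term $\log^* n$ is necessary: every deterministic LOCAL $2$-approximation needs $\Omega(\log^* n)$ rounds on unweighted graphs of arboricity $2$. Thus the constant-time algorithms for unweighted graphs of bounded degree, or with an excluded minor, do not extend to bounded arboricity.

When no bound on the arboricity or the degree is known, a second deterministic CONGEST algorithm finds a $2$-approximation in which each vertex $v$ halts after $O(\log d(v)+\log^* n)$ rounds, where $d(v)$ is its own degree.
\end{abstract}

\section{Introduction}

A \emph{vertex cover} of a graph $G=(V,E)$ is a set of vertices that meets every edge. In the Minimum Weight Vertex Cover problem (MWVC), each vertex has a positive weight $w(v)$, and we seek a cover of least total weight. We denote this weight by $\OPT$. Sequentially, a cover of weight at most $2\OPT$ can be found in linear time~\cite{BE81}.

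We ask how fast the same ratio can be reached deterministically when $G$ is also the communication network. In each synchronous round a vertex may send a message to each neighbor. Messages have $O(\log n)$ bits in the CONGEST model, where $n=|V|$, and are unbounded in the LOCAL model. Weights are integers between $1$ and $W=n^{O(1)}$. Unless the network is called anonymous, vertices have distinct identifiers from a known range of size $n^{O(1)}$. We write $d(v)$ for the degree of $v$ and $\Delta$ for the maximum degree. The \emph{arboricity} of $G$ is the least number of forests into which $E$ can be partitioned. It is at most $\Delta$ and may be far smaller.

Ben-Basat, Even, Kawarabayashi and Schwartzman~\cite{BEKS18} gave a $(2+\eps)$-approximation whose running time is logarithmic in $1/\eps$. Taking $\eps<1/(nW)$, they obtained ratio $2$ in $O(\log n\log\Delta/\log^2\log\Delta)$ rounds, later improved to $O(\log n)$~\cite{BEKS19}. They also suggested using Solomon's sparsifier~\cite{Sol18} to replace $\Delta$ by $\alpha/\eps$ on graphs of arboricity $\alpha$. This does not speed up a $2$-approximation, because $\alpha/\eps$ then exceeds $n$. Moreover, the sparsifier takes every vertex of high degree, which is too expensive when such vertices are heavy. Recently, Amiri, Siebertz and Wawrzyniak~\cite{ASW26} reached ratio $2$ in constant time on unweighted graphs that exclude a fixed minor. Their argument uses the density of minors, and so does not apply to bounded arboricity.

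We determine the deterministic round complexity of ratio $2$ for every constant bound $\alpha\ge2$ on the arboricity: it is $\Theta(\log^* n)$. Our results are as follows.\footnote{Logarithms are binary unless a base is shown.}
\begin{enumerate}
\item If the vertices know an integer $\alpha$ that bounds the arboricity, a cover of weight at most $(2-\frac{1}{512\alpha^2})\OPT$ can be found in $O(\log\alpha+\log^* n)$ CONGEST rounds (Theorem~\ref{thm:main}). This is $o(\log n)$ whenever $\alpha=n^{o(1)}$.
\item With no knowledge of $\alpha$ or $\Delta$, a $2$-approximation can be found in CONGEST so that each vertex $v$ halts after $O(\log d(v)+\log^* n)$ rounds (Theorem~\ref{thm:own}). The corresponding bound in~\cite[Section~4]{BEKS18} is $O(\log\eps^{-1}\log d(v)/\log\log d(v))$, for ratio $2+\eps$.
\item On unweighted graphs of arboricity $2$, every deterministic LOCAL $2$-approximation needs $\Omega(\log^* n)$ rounds. In anonymous networks it needs $\Omega(\sqrt{\log n})$ rounds (Theorem~\ref{thm:lower}).
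\end{enumerate}
By the lower bound of Kuhn, Moscibroda and Wattenhofer~\cite{KMW16}, the term $\log\alpha$ in the first result cannot be replaced by $o(\log\alpha/\log\log\alpha)$. We do not close this gap, and we do not improve on $O(\log n)$ when $\alpha=n^{\Omega(1)}$.

Our algorithms stop the primal-dual process at accuracy $1/\mathrm{poly}(\alpha)$, or $1/\mathrm{poly}(d(v))$, and recover the error by removing an independent set from the cover. The difficulty is that a degree threshold $D$ causes a relative error of order $\alpha/D$, while the guaranteed saving is only of order $1/D$. Raising $D$ therefore does not help. We start from a dual solution in which the vertices above the threshold pay for themselves, except on edges that join two of them. The error that remains is of order $(\alpha/D)^2$, and the saving dominates it.

For the lower bound we build a bipartite graph whose sides differ in size by one, and in which each vertex has a neighbor with the same view. An anonymous algorithm must take all of its vertices, which is more than twice the smaller side. We then make the graph sparse and show that identifiers do not help in $o(\log^* n)$ rounds.

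\paragraph{Related Work}
Bar-Yehuda, Censor-Hillel and Schwartzman~\cite{BCS17} reach ratio $2+\eps$, for constant $\eps$, in the optimal $O(\log\Delta/\log\log\Delta)$ rounds. Davies-Peck~\cite{Dav26} reaches it in $O(\log n/\log^2\log n)$ randomized LOCAL rounds. {\AA}strand and Suomela~\cite{AS10} reach ratio $2$ in $O(\Delta+\log^* W)$ rounds. Faour, Fuchs and Kuhn~\cite{FFK21} reach ratio $2-1/\alpha+\eps$ in polylogarithmic time, for fixed $\alpha$ and $\eps$. Any constant ratio below $2$ needs $\Omega(\log^* n)$ deterministic rounds already on cycles~\cite{CHW08,LW08}. That bound says nothing about ratio $2$, which takes constant time on unweighted graphs of bounded degree. Table~\ref{tbl} compares the deterministic bounds.

We use several earlier ideas. The procedure \Tighten\ is the algorithm of~\cite{BEKS19}, which builds on the levels of~\cite{BEKS18}, with different initial bids. Saving an independent set goes back to Hochbaum~\cite{Hoc83}. Exchanges that offset the cost of high-degree vertices are used in~\cite{ASW26}. Our independent set procedure is a form of local rounding~\cite{FGGKR23}, with the colorings read off a fixed code. The lower bound uses loops as G\"o\"os, Hirvonen and Suomela do~\cite{GHS17}. The same authors remove identifiers from constant-time algorithms by Ramsey's theorem~\cite{GHS13}. To reach $\Omega(\log^* n)$, we combine linear programming duality with round elimination~\cite{Bra19,BHOS19,GRB22} instead.

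\begin{table}[t]
\centering\small
\begin{tabular}{|lclll|}
\hline
graphs & weighted & ratio & rounds & reference\\
\hline
all & yes & $2$ & $O(\Delta+\log^* W)$ & \cite{AS10}\\
all & yes & $2$ & $O(\log n\log\Delta/\log^2\log\Delta)$ & \cite{BEKS18}\\
all & yes & $2$ & $O(\log n)$ & \cite{BEKS19}\\
fixed excluded minor & no & $2$ & $O(1)$ & \cite{ASW26}\\
fixed arboricity & no & $2+\eps$ & $O(1)$ & \cite{Sol18}\\
fixed arboricity $\alpha$ & yes & $2-1/\alpha+\eps$ & $\mathrm{polylog}\,n$ & \cite{FFK21}\\
\hline
known arboricity $\alpha$ & yes & $2-\Omega(\alpha^{-2})$ & $O(\log\alpha+\log^* n)$ & Theorem~\ref{thm:main}\\
all & yes & $2$ & $O(\log d(v)+\log^* n)$ at $v$ & Theorem~\ref{thm:own}\\
arboricity $2$ & no & $2$ & $\Omega(\log^* n)$ & Theorem~\ref{thm:lower}\\
\hline
\end{tabular}
\caption{Deterministic bounds for vertex cover. Here $\eps>0$ is a constant.}
\label{tbl}
\end{table}

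\section{The packing and exchange template}

For $y:E\to\mathbb{R}_{\ge0}$, let $|y|=\sum_e y(e)$. The \emph{load} of $v$ is $y[v]=\sum_{e\ni v}y(e)$, and its \emph{residual} is $r(v)=w(v)-y[v]$. All functions are extended to sets by summation. We call $y$ a \emph{packing} if no residual is negative. In that case $|y|\le\OPT$. For every $y$ and every $C\subseteq V$ with complement $U$,
\begin{equation}\label{eq:id}
w(C)=2|y|+r(C)-y[U].
\end{equation}
Thus $r(C)$ is an error, and any load outside $C$ is a saving.

The \emph{capacity} of an edge and the \emph{weighted degree} of a vertex are
\[
c(uv)=\min\{w(u),w(v)\},\qquad \delta(v)=\frac{1}{w(v)}\sum_{e\ni v}c(e).
\]
Note that $\delta(v)\le d(v)$, and that at most $\delta(v)$ neighbors of $v$ have weight at least $w(v)$. Let $E[X]$ be the set of edges with both endpoints in $X$.

\begin{claim}\label{cl:sparse}
If the arboricity is at most $\alpha$, then $c(E[X])\le\alpha\,w(X)$ for every $X\subseteq V$.
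\end{claim}
\begin{proof}
Root the trees of the $\alpha$ forests and charge each edge to its child endpoint. A vertex $v$ is charged at most $\alpha$ times, each time at most $w(v)$.
\end{proof}

Given a cover $C$ with complement $U$, call $v\in C$ \emph{loose} if $w(N(v)\cap U)\le w(v)/2$, and \emph{anchored} otherwise.

\begin{lemma}\label{lem:exchange}
(i) If $v$ is anchored, its edges to $U$ have total capacity more than $w(v)/2$. (ii) If $R$ is an independent set of loose vertices, then $(C\setminus R)\cup(N(R)\cap U)$ is a cover of weight at most $w(C)-w(R)/2$.
\end{lemma}
\begin{proof}
In (i), either one of these edges has capacity $w(v)$, or their capacities sum to $w(N(v)\cap U)$. In (ii), every neighbor of $R$ lies in the new set, and the added vertices weigh at most $w(R)/2$.
\end{proof}

We also use the oriented form of Linial's coloring algorithm.

\begin{theorem}[\cite{Lin92,BE10}]\label{thm:linial}
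Given an acyclic orientation with out-degrees at most $D$, a proper coloring with $O(D^2)$ colors can be computed deterministically in $O(\log^* n)$ CONGEST rounds. The constants do not depend on $D$.
\end{theorem}

\section{A fast algorithm for known arboricity}\label{sec:main}

\paragraph{Overview of Algorithm~\ref{alg:main}}
The algorithm first sets a packing in closed form and takes the set $H$ of vertices whose weighted degree exceeds $D$. It then calls \Tighten\ on the rest of the graph. This procedure raises the packing until every edge there has a \emph{tight} endpoint, meaning one with $r(v)\le2^{-z}w(v)$. The tight vertices and $H$ form a cover, from which a heavy independent set of loose vertices is exchanged. Identifiers are used only to find this independent set.

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{MWVC on graphs of arboricity at most $\alpha$.}\label{alg:main}
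$D\gets64\alpha^2$, \ $z\gets\lceil\log(32D)\rceil$, \ $K\gets2$\;
$H\gets\{v:\delta(v)>D\}$, \ $L\gets V\setminus H$\;
$y(uv)\gets c(uv)/\max\{D,\delta(u),\delta(v)\}$ for every edge $uv$\;
run $\Tighten(G[L],D,z,K)$\;
$C\gets H\cup\{v\in L: v\text{ is tight}\}$, \ $U\gets V\setminus C$\;
$M\gets\{v\in C\cap L: v\text{ is loose}\}$\;
orient $G[M]$ by increasing (weight, identifier) and color it by Theorem~\ref{thm:linial}\;
find an independent set $R\subseteq M$ by Lemma~\ref{lem:select} with $a=\alpha$\;
\Return $C'=(C\setminus R)\cup(N(R)\cap U)$\;
\end{algorithm}

\begin{algorithm}[htbp]
\DontPrintSemicolon
\caption{$\Tighten(G',D,z,K)$. Residuals count all edges, also those outside $G'$.}
$\rho(e)\gets0$ for every edge $e$ of $G'$\;
\For{$6Kz+\lceil\log_K(2^zD)\rceil+1$ iterations}{
each $v$ announces its level $\ell(v)$, which is $z$ if $v$ is tight and $\lfloor\log(w(v)/r(v))\rfloor$ otherwise\;
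an edge $e=uv$ of $G'$ is \emph{active} if neither endpoint is tight, and then $\bid(e)\gets c(e)K^{\rho(e)}2^{-\ell(u)-\ell(v)}/(4D)$\;
each $v$ \emph{objects} if the bids of its active edges sum to more than $2^{-\ell(v)}w(v)/(4K)$\;
\ForEach{active edge $e$}{
$y(e)\gets y(e)+\bid(e)$\;
\lIf{neither endpoint objects}{$\rho(e)\gets\rho(e)+1$}
}}
\end{algorithm}

\begin{theorem}\label{thm:main}
Suppose that all vertices know an integer $\alpha\ge1$ that bounds the arboricity. Then Algorithm~\ref{alg:main} deterministically computes a vertex cover of weight at most $(2-\frac1{512\alpha^2})\OPT$ in $O(\log\alpha+\log^* n)$ CONGEST rounds.
\end{theorem}

\subsection{Proof of Theorem~\ref{thm:main}}

We first analyze the two subroutines.

\begin{lemma}\label{lem:tighten}
Let $K\ge2$ and $z\ge1$ be integers, let $y$ be a packing, and let $G'$ have weighted degrees at most $D$. After $\Tighten(G',D,z,K)$, the function $y$ is still a packing and every edge of $G'$ has a tight endpoint.
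\end{lemma}
\begin{proof}
We claim that at every vertex $v$ the active edges always satisfy
\begin{equation}\label{eq:inv}
\sum_{e\ni v}2^{\ell(v)}\bid(e)\le w(v)/4 .
\end{equation}
Initially this follows from the bound on the weighted degrees. Levels never decrease, so a term can grow only when $\rho(e)$ does, and then by a factor of at most $K$. This happens only if $v$ did not object, in which case the sum was at most $w(v)/(4K)$. This proves~\eqref{eq:inv}.

If $v$ is not tight, then $2^{-\ell(v)-1}w(v)<r(v)\le2^{-\ell(v)}w(v)$. By~\eqref{eq:inv}, an iteration uses less than half of $r(v)$, so $y$ remains a packing. If $v$ objects, the iteration uses at least a $1/(4K)$ fraction of $r(v)$. Since $(1-\frac1{4K})^{3K}<\frac12$, a vertex is tight after $3Kz$ objections.

Let $e=uv$, with $c(e)=w(v)$, be active after $j$ iterations. Then~\eqref{eq:inv} gives $K^{\rho(e)}\le2^{\ell(u)}D\le2^zD$. In each of the $j$ iterations, either $\rho(e)$ grew or an endpoint objected. Hence $j\le\log_K(2^zD)+6Kz$.
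\end{proof}

\begin{lemma}\label{lem:select}
Let $G[M]$ be properly colored with $q\ge2$ colors, and let $c(E[M])\le a\,w(M)$, where $q$ and $a\ge1$ are known. An independent set $R\subseteq M$ with $w(R)\ge w(M)/(8a^2)$ can be found deterministically in $O(\log q)$ CONGEST rounds.
\end{lemma}
\begin{proof}
Let $T=\lceil\log q\rceil$. Assign to the colors words in $\{1,\dots,16\}^T$, any two of which differ in at least $T/2$ positions. This can be done greedily, as each chosen word excludes at most $2^T16^{T/2}=8^T$ words. Each vertex uses the word of its color.

Let $h_j(e)$ be the number of positions after the $j$th in which the words of the endpoints of $e$ differ. Put $p=(2a)^{-2/T}$ and
\[
\Phi_j(X)=w(X)-\sum_{e\in E[X]}c(e)\,p^{h_j(e)} .
\]
Since $p^{h_0(e)}\le1/(2a)$, the set $X_0=M$ has $\Phi_0(X_0)\ge w(M)/2$.

For $j=1,\dots,T$ we find $X_j\subseteq X_{j-1}$ with $\Phi_j(X_j)\ge p\,\Phi_{j-1}(X_{j-1})$. Split $E[X_{j-1}]$ into $E_{\ne}$ and $E_=$, according to whether the $j$th symbols of the endpoints differ. For $x\in[0,1]^{X_{j-1}}$ let
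\[
\Psi(x)=\sum_v w(v)x_v-\sum_{uv\in E_{\ne}}c(uv)p^{h_j(uv)}x_ux_v-\sum_{uv\in E_=}c(uv)p^{h_j(uv)}\frac{x_u+x_v}{2}.
\]
If all $x_v=p$, then $\Psi(x)=p\,\Phi_{j-1}(X_{j-1})$. If $x$ is the indicator of a set $X$, then $\Psi(x)\le\Phi_j(X)$.

Start from $x_v=p$ and go through the $16$ symbols, one per round. With the other variables fixed, $\Psi$ is affine in the variables of the vertices whose $j$th symbol is the current one. Each of these vertices computes its coefficient, sets its variable to $1$ if the coefficient is positive and to $0$ otherwise, and announces the bit. This does not decrease $\Psi$. The final vector is the indicator of $X_j$.

At the end, $w(X_T)-c(E[X_T])=\Phi_T(X_T)\ge p^Tw(M)/2=w(M)/(8a^2)$. Delete the lighter endpoint of every edge in $E[X_T]$, breaking ties by color. This removes weight at most $c(E[X_T])$ and leaves an independent set.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
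The initial $y$ is a packing, because
\begin{equation}\label{eq:split}
w(v)=\sum_{e\ni v}c(e)/\delta(v)
\end{equation}
for every non-isolated $v$. By Lemmas~\ref{lem:tighten} and~\ref{lem:exchange}, the final $y$ is a packing and both $C$ and $C'$ are covers. Write $y[U]=\Gamma_H+\Gamma_L$, where $\Gamma_H$ comes from the edges between $U$ and $H$, and $\Gamma_L$ from those between $U$ and $C\cap L$.

\emph{The error.} Let $v\in H$. The term of an edge $e=uv$ in~\eqref{eq:split} is at most $c(e)/D$, and it equals $y(e)$ unless $\delta(u)>\delta(v)$. So only edges of $E[H]$ contribute to $r(H)$, each at one endpoint at most. Claim~\ref{cl:sparse} gives
\begin{equation}\label{eq:rH}
r(H)\le c(E[H])/D\le\alpha\,w(H)/D .
\end{equation}
Now sum~\eqref{eq:split} over $v\in H$. The edges to $U$ contribute $\Gamma_H$, and the others lie in $E[C]$. Hence
\begin{equation}\label{eq:wH}
w(H)\le\Gamma_H+2\alpha\,w(C)/D .
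\end{equation}
We have $2\alpha^2/D^2=1/(32D)$ and $2^{-z}\le1/(32D)$, so
\begin{equation}\label{eq:error}
r(C)\le r(H)+2^{-z}w(C)\le\frac{y[U]}2+\frac{w(C)}{16D}.
\end{equation}

\emph{The saving.} Every edge of $G[L]$ has $y(e)\ge c(e)/D$. By Lemma~\ref{lem:exchange}(i), the anchored vertices of $C\cap L$ weigh at most $2D\,\Gamma_L$. Together with~\eqref{eq:wH}, this gives $w(C)\le2D\,y[U]+w(M)+2\alpha\,w(C)/D$. As $2\alpha/D\le1/4$,
\begin{equation}\label{eq:saving}
\frac{y[U]}2+\frac{w(M)}{4D}\ge\frac{3\,w(C)}{16D}.
\end{equation}
By Claim~\ref{cl:sparse} and Lemma~\ref{lem:select}, $w(R)/2\ge w(M)/(16\alpha^2)\ge w(M)/(4D)$. Combining Lemma~\ref{lem:exchange}(ii) with~\eqref{eq:id}, \eqref{eq:error} and~\eqref{eq:saving}, we get
\[
w(C')\le2|y|+r(C)-y[U]-\frac{w(M)}{4D}\le2|y|-\frac{w(C)}{8D}\le\Bigl(2-\frac1{512\alpha^2}\Bigr)\OPT .
\]

\emph{Rounds and messages.} Each vertex announces the integers $w(v)$ and $\sum_{e\ni v}c(e)$. From these, the levels and the objections, both endpoints of $e$ compute $y(e)$ exactly, so no value of $y$ is ever sent. \Tighten\ takes $O(\log D)$ rounds. The orientation of $G[M]$ has out-degrees at most $D$, because $M\subseteq L$. The coloring therefore takes $O(\log^* n)$ rounds and has $O(D^2)$ colors, and Lemma~\ref{lem:select} takes $O(\log D)$ rounds.
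\end{proof}

The first half of the algorithm also gives a weighted counterpart of Solomon's result.

\begin{corollary}
Suppose that a bound $\alpha$ on the arboricity is known. For every $\eps\in(0,1/2]$ and every integer $K\ge2$, a $(2+\eps)$-approximation for MWVC can be found deterministically, without identifiers, in $O(K\log\eps^{-1}+\log_K\alpha)$ CONGEST rounds.
\end{corollary}
\begin{proof}
Use $D=\lceil8\alpha/\eps\rceil$ and $z=\lceil\log(8/\eps)\rceil$, and return $C$. By~\eqref{eq:rH}, $r(C)\le\eps\,w(C)/4$. By~\eqref{eq:id}, $w(C)\le2\OPT/(1-\eps/4)\le(2+\eps)\OPT$.
\end{proof}

For constant $\eps$ and large $\alpha$, the choice $K=\lceil\sqrt{\log\alpha}\,\rceil$ gives $O(\log\alpha/\log\log\alpha)$ rounds, which is optimal as a function of $\alpha$~\cite{KMW16}.

\section{An algorithm without knowing $\alpha$ or $\Delta$}

We now let vertices decide in order of their degrees. A vertex of high degree that is outside the cover at one stage may join it later, so its load cannot be counted as a saving. We therefore make the residuals exactly zero wherever no other saving is available.

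\begin{theorem}\label{thm:own}
There is a deterministic CONGEST $2$-approximation for MWVC that uses no bound on the degree or the arboricity, and in which every non-isolated vertex $v$ halts after $O(\log d(v)+\log^* n)$ rounds. If a bound $\alpha$ on the arboricity is known, this improves to $O(\log\min\{d(v),\alpha\}+\log^* n)$.
\end{theorem}

Let $D_i=2^{2^i}$ for $i\ge1$. The \emph{class} of $v$ is the least $i$ with $d(v)\le D_i$. First, in parallel for all $i$, the subgraph induced by class $i$ is colored with $O(D_i^2)$ colors by Theorem~\ref{thm:linial}. Then phases $i=1,2,\dots$ follow.

Phase $i$ starts with a set $V_i$ of undecided vertices, all of class at least $i$, with positive weights $w_i$. Initially $V_1=V$ and $w_1=w$. Call a vertex of $V_i$ \emph{low} if its class is $i$, and \emph{high} otherwise. Let $G_i$ be the graph on $V_i$ formed by the edges with a low endpoint. Within the phase, $w$, $c$, $\delta$, $r$ and $N$ refer to $G_i$ and $w_i$. Put $D=D_i\ge4$, $\theta=D^{-7}$ and $\eps=D^{-9}$. Whenever a vertex spreads an amount over its edges subject to limits, it does so greedily, one edge after another.

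\begin{enumerate}
\item Let $H=\{v:\delta(v)>D\}$. These vertices are high, so they are independent in $G_i$. Each $v\in H$ chooses values $0\le y(e)\le c(e)/D$ on its edges that sum to $w(v)$. Every other edge gets $y(e)=c(e)/D$.
\item Run $\Tighten(G_i-H,D,9\log D,2)$. Fix $U=\{v:r(v)>\theta w(v)\}$ and $C=V_i\setminus U$. Let $M$ be the set of loose low vertices of $C$.
\item Each high $v\in C$ makes $r(v)=0$ by raising each of its edges by at most $2\theta c(e)$.
\item Each anchored low $v\in C$ makes $r(v)=0$ by changing its edges to $U$. It either raises each by at most $2\eps c(e)$, or lowers each by at most $4\theta Dc(e)$.
\item Find $R\subseteq M$ by Lemma~\ref{lem:select} with $a=D$. The vertices of $C_i=(C\setminus R)\cup(N(R)\cap U)$ join the cover and halt. The other low vertices halt outside the cover. The other high vertices form $V_{i+1}$, with weights $w_{i+1}(v)=r(v)$.
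\end{enumerate}

\begin{claim}\label{cl:phase}
All steps can be carried out, and $C$ covers $G_i$. After Step~4 we have $y\ge0$, and:
(i)~$r(v)=0$ for $v\in C\setminus M$;
(ii)~$r(v)\le\theta w(v)$ for $v\in M$;
(iii)~$r(v)>0$ for high $v\in U$;
(iv)~$r(v)\ge-2\theta Dw(v)$ for low $v$.
\end{claim}
\begin{proof}
Step~1 is possible because $\delta>D$ on $H$, and it gives a packing because $\delta\le D$ elsewhere. After Step~2, every edge has an endpoint with $r(v)\le\eps w(v)$. Hence $C$ is a cover, and every neighbor of $U$ satisfies this inequality.

At this point $y(e)\le c(e)$ for all $e$. So the edges at $v\in C$ have total capacity at least $y[v]\ge w(v)/2$, while $r(v)\le\theta w(v)$. Thus Step~3 is possible. The other endpoints of the raised edges are low, and the load of a low vertex $v$ grows by at most $2\theta Dw(v)$.

An anchored low vertex now has $-2\theta Dw(v)\le r(v)\le\eps w(v)$, so Step~4 is possible by Lemma~\ref{lem:exchange}(i). The edges that it changes have no endpoint in $H$. They therefore had $y(e)\ge c(e)/D\ge4\theta Dc(e)$, and they stay nonnegative. Their other endpoints lie in $U$, and the load of $u\in U$ grows in Step~4 by at most $2\eps Dw(u)\le\theta w(u)$. The four statements follow.
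\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:own}]
By Lemma~\ref{lem:exchange}(ii), $C_i$ covers $G_i$. Every high vertex lies in $C_i$ or $V_{i+1}$, so $C_i$ covers all edges of $G[V_i]$ outside $G[V_{i+1}]$. Hence the output $A=\bigcup_iC_i$ is a cover.

Let $\OPT_i$ be the optimum for $G[V_i]$ with weights $w_i$, and let $A_i=w_i(A\cap V_i)$. Fix a phase. Split $U$ into its low part $U_{\rm lo}$ and its high part $U_{\rm hi}$, and let $o=\sum_v\max\{0,-r(v)\}$ be the total overload. By Claim~\ref{cl:phase}, only vertices of $M\cup U_{\rm lo}$ can be overloaded. An overloaded vertex has $w(v)<y[v]$, so
\begin{equation}\label{eq:over}
o\le2\theta D\bigl(w(M)+y[U_{\rm lo}]\bigr).
\end{equation}
Every cover $X$ of $G[V_i]$ has $w_i(X)=y[X]+r(X)\ge|y|-o+w_{i+1}(X\cap V_{i+1})$. Therefore $\OPT_i-\OPT_{i+1}\ge|y|-o$.

On the other hand, $V_{i+1}\subseteq U_{\rm hi}$. By~\eqref{eq:id}, Lemmas~\ref{lem:exchange} and~\ref{lem:select}, and Claim~\ref{cl:phase},
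\[
A_i-A_{i+1}\le w(C_i)+y[U_{\rm hi}]\le2|y|+\theta w(M)-y[U_{\rm lo}]-\frac{w(M)}{16D^2}\le2|y|-2o .
\]
The last step uses~\eqref{eq:over} and $5\theta D\le1/(16D^2)$. Summing over the phases gives $w(A)\le2\OPT$.

Phase $i$ takes a fixed number $O(2^i)$ of rounds, and a vertex of class $i$ halts by its end. If $i>1$, then $2^i<2\log d(v)$, which gives the time bound. If the weights $w_i$ are integer multiples of some unit, then all amounts in phase $i$ are integer multiples of $D_i^{-20}$ times that unit. The product of the $D_i$ over all phases is $n^{O(1)}$, so every amount fits in $O(\log n)$ bits.

If $\alpha$ is known, run only the phases with $D_i\le\alpha$, and apply Theorem~\ref{thm:main} to the remaining weighted graph. The same summation gives ratio $2$. Unless $\alpha<4$, every remaining vertex has degree more than $\sqrt\alpha$, so the stated time bound holds.
\end{proof}

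\section{A lower bound for arboricity $2$}

\begin{theorem}\label{thm:lower}
Consider a deterministic LOCAL algorithm that computes a $2$-approximate vertex cover on all unweighted $n$-vertex graphs of arboricity at most $2$, connected or not. It needs $\Omega(\log^* n)$ rounds, even if $n$ is known and the identifiers are $1,\dots,n$. With port numbers and no identifiers, it needs $\Omega(\sqrt{\log n})$ rounds.
\end{theorem}

\paragraph{Notation.}
A \emph{labelled graph} is a directed multigraph with edge labels $a_1,\dots,a_d$, in which each vertex has at most one outgoing and one incoming edge of each label. A \emph{letter} is one of the symbols $a_i^{\pm1}$. Following $a_i$ means traversing the outgoing $a_i$-edge, and following $a_i^{-1}$ means traversing the incoming one backwards. If a word $g$ can be followed from $v$, we write $vg$ for its endpoint.

Let $\view_t(v)$ be the set of words of length at most $t$ that can be followed from $v$. It is determined by the letters $\gamma$ available at $v$ and the sets $\view_{t-1}(v\gamma)$. Let $B_t$ be the set of reduced words of length at most $t$, regarded as elements of the free group with identity $1$. The \emph{product} $F\times S$ of two labelled graphs has an $a_i$-edge from $(b,s)$ to $(ba_i,sa_i)$ whenever both are defined. Finally, $\twr(0)=1$ and $\twr(j+1)=2^{\twr(j)}$.

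\subsection{The base graph}

\begin{lemma}\label{lem:dense}
For every $t\ge1$ there is a bipartite labelled graph $Q$ with $2^{O(t)}$ vertices and labels, whose sides differ in size by exactly one, with the following property. For each vertex $v$ there are two labels $a_i$ such that $va_i$ and $va_i^{-1}$ exist and have the same $\view_t$ as $v$.
\end{lemma}
\begin{proof}
Let $k=2t+3$, and let $X_j$ be the set of binary strings of length $j$ with no two consecutive ones. Let $I\subseteq\{1,\dots,k-1\}$ contain no two consecutive numbers. The map $\varphi_I$ flips each bit $i\in I$ whose neighboring bits are all zero. It is an involution on $X_k$ and on $X_{k+1}$.

A \emph{state} is a pair in $(X_k\times X_{k+1})\cup(X_{k+1}\times X_k)$. For any two sets $I,J$ as above, the map
\[
\pi_{I,J}(x,x')=\bigl(\varphi_J(\varphi_I(x')),\ \varphi_I(\varphi_J(x))\bigr)
\]
is an involution on the states that exchanges the two parts. Use each such map for two different labels, with an edge from every state to its image. Let $Q$ be the subgraph induced by the states $(x,x')$ with $x_1=0$. Its sides have sizes $|X_{k-1}||X_{k+1}|$ and $|X_k|^2$. The numbers $|X_j|$ are consecutive Fibonacci numbers, so by Cassini's identity these sizes differ by one.

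Say that two states \emph{agree to depth $j$} if their first strings share the first $j$ bits, and so do their second strings. Bit $i$ of $\varphi_I(x)$ depends only on the first $i+1$ bits of $x$. So applying the same letter to two states lowers their depth of agreement by at most $2$. Membership in $Q$ is decided at depth $1$. Hence vertices of $Q$ that agree to depth $k-2=2t+1$ have the same $\view_t$.

Given a vertex $(x,x')$, let $J$ and $I$ be the positions of the ones among the first $k-1$ bits of $x$ and $x'$, respectively. Then $\varphi_I$ clears the first $k-1$ bits of $x'$, and $\varphi_J$ writes the first $k-2$ bits of $x$ in their place. The same holds with the roles exchanged. Thus $\pi_{I,J}(x,x')$ agrees with $(x,x')$ to depth $k-2$, and the two labels of $\pi_{I,J}$ are as required.
\end{proof}

\begin{lemma}\label{lem:sparse}
For every $t\ge1$ there is a bipartite labelled graph $F$ with $2^{O(t^2)}$ vertices and $2^{O(t)}$ labels such that:
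(i)~its sides differ in size by exactly one;
(ii)~each vertex has a neighbor with the same $\view_t$;
(iii)~its edges split into a forest and a set of vertex-disjoint directed $2$-cycles, and these $2$-cycles are its only parallel edges.
\end{lemma}
\begin{proof}
For each edge $e=(u\to v)$ of $Q$ we build a tree $T_e$ with loops. Each node $p$ has a \emph{shadow} $\bar p$ in $Q$. Start with an edge $u'\to v'$ that has the label of $e$. Its endpoints have depth $0$ and shadows $u$ and $v$.

Every node $p$ is created with one incident edge. Of the two labels that Lemma~\ref{lem:dense} provides for $\bar p$, choose one that differs from the label of this edge, and attach a loop with that label to $p$. If $p$ has depth less than $t$, then for each letter $\gamma$ available at $\bar p$ but not yet at $p$, add a child $p\gamma$ with shadow $\bar p\gamma$.

We claim that $\view_j(p)=\view_j(\bar p)$ whenever $j\le t-\mathrm{depth}(p)$. Use induction on $j$. For $j\ge1$ the same letters are available at $p$ and $\bar p$. A letter $\gamma$ leads either to a node with shadow $\bar p\gamma$ that is at most one level deeper, or along the loop. In the second case, $\view_{j-1}(p)=\view_{j-1}(\bar p)=\view_{j-1}(\bar p\gamma)$. This proves the claim.

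Take the bipartite double cover of $T_e$. It has vertices $(p,0)$ and $(p,1)$, and edges $(p,j)\to(p',1-j)$ for each edge $p\to p'$. Views are unchanged, and the two sides have equal size. The double cover consists of two copies of the tree and a directed $2$-cycle between $(p,0)$ and $(p,1)$ for every $p$.

Number the sides of $Q$ by $0$ and $1$, and let $u$ lie on side $j$. Replace the edges $u\to v$ and $(u',j)\to(v',1-j)$ by $u\to(v',1-j)$ and $(u',j)\to v$, keeping the label. Doing this for all $e$ gives $F$. It is bipartite and satisfies~(i).

The replacement changes a neighbor of a vertex only to one that had the same $\view_t$. By induction on the radius, no $\view_t$ changes. Property~(ii) held before the replacement, so it holds in $F$. All edges of $Q$ are gone, and each half of a cut tree hangs from a single vertex of $Q$. This gives~(iii).
\end{proof}

\begin{claim}\label{cl:product}
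Suppose that $S$ has no directed cycle and $F\times S$ is simple. Then $F\times S$ has arboricity at most $2$ and a vertex cover of size $(|F|-1)|S|/2$, where $|\cdot|$ counts vertices.
\end{claim}
\begin{proof}
The vertices over the smaller side of $F$ form a cover. A cycle over the forest of $F$ would project to a closed non-backtracking walk in that forest, which is impossible. The edges over the $2$-cycles have in-degree and out-degree at most one and contain no directed cycle, so they form paths.
\end{proof}

\subsection{Neutralizing the identifiers}

Consider the Cayley tree of the free group, with an $a_i$-edge from each $g$ to $ga_i$. Color its vertices independently and uniformly from $\{1,\dots,N\}$. A \emph{rule of radius $j$} assigns to each edge $g\to ga_i$ a \emph{mark} from a finite set $\Lambda$. The mark is a function of $i$ and of the colors on $gB_j\cup ga_iB_j$, and the function is the same for all $g$. We allow $j=-1$, with $B_{-1}=\emptyset$.

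The marks around a vertex form a tuple $(\lambda_\gamma)$ indexed by the $2d$ letters. The tuple is \emph{balanced} if $\lambda_\gamma=\lambda_{\gamma^{-1}}$ for all $\gamma$. A \emph{target} is a set $\cA$ of tuples, none of which is balanced. The rule \emph{fails} if the tuple at the identity is not in $\cA$.

\begin{lemma}\label{lem:elim}
Suppose that a rule of radius $j\ge0$ with marks $\Lambda$ fails on some target with probability at most $p$, where $p>0$. Then a rule of radius $j-1$ with $4^{2^{|\Lambda|}}$ marks fails on some target with probability at most $5d\,2^{|\Lambda|}p^{1/(6d+3)}$.
\end{lemma}
\begin{proof}
We may assume $p\le1$. Let $\tau=p^{1/(2d+1)}$, and let $\cA$ be the given target. Condition on the colors within distance $j$ of a vertex $v$. The marks of its $2d$ edges are then independent. Let $Z_\gamma(v)$ be the set of marks that edge $\gamma$ receives with conditional probability at least $\tau$. The event $\prod_\gamma Z_\gamma(v)\not\subseteq\cA$ has probability at most $p/\tau^{2d}=\tau$.

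The actual mark of edge $\gamma$ lies outside $Z_\gamma(v)$ with probability at most $|\Lambda|\tau$. So for an $a_i$-edge $u\to v$, the sets $Z_{a_i}(u)$ and $Z_{a_i^{-1}}(v)$ are disjoint with probability at most $2|\Lambda|\tau$.

Now condition on the colors within distance $j-1$ of $u$ or $v$. These two sets are then independent. The new mark of the edge is a pair of families, one for each endpoint. Each family lists the values that the set of that endpoint takes with conditional probability at least $\tau^{1/3}$. Call the mark \emph{consistent} if every member of one family meets every member of the other. It is inconsistent with probability at most $2|\Lambda|\tau/\tau^{2/3}$. Also, $Z_\gamma(v)$ is missing from its family with probability at most $2^{|\Lambda|}\tau^{1/3}$.

The new target requires that all $2d$ marks be consistent, and that one can choose a set $Z_\gamma$ from the vertex's own family on each edge so that $\prod_\gamma Z_\gamma\subseteq\cA$. If such a tuple were balanced, $Z_\gamma$ would meet $Z_{\gamma^{-1}}$ for all $\gamma$, and $\cA$ would contain a balanced tuple. So this is indeed a target. The failure probability is at most
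$\tau+2d(2|\Lambda|+2^{|\Lambda|})\tau^{1/3}\le5d\,2^{|\Lambda|}\tau^{1/3}$.
\end{proof}

A rule of radius $-1$ gives a balanced tuple, so it always fails. Apply Lemma~\ref{lem:elim} $t$ times, and let $\Lambda_t$ be the last set of marks. It follows that every rule of radius $t-1$ fails on every target with probability at least
\begin{equation}\label{eq:fail}
p_0=(5d\,|\Lambda_t|)^{-2(6d+3)^t}.
\end{equation}
If $d,|\Lambda|\le\twr(O(t))$, then $1/p_0\le\twr(O(t))$.

A \emph{pattern} is an injective map $P:B_t\to\{1,\dots,N\}$. The next lemma shows that any function of patterns is constant on some labelled graph with few missing edges.

\begin{lemma}\label{lem:homog}
Let $\eta\in(0,1)$ and let $\Sigma$ be a finite set, with $d,1/\eta,|\Sigma|\le\twr(O(t))$. There are $N,m\le\twr(O(t))$ such that the following holds for every function $f$ from patterns to $\Sigma$. There is a labelled graph $S$ with $m$ vertices and no directed cycle, and a pattern $P_s$ for each vertex $s$, such that:
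(i)~$f(P_s)$ is the same for all $s$;
(ii)~$P_{sg}(1)=P_s(g)$ whenever $g\in B_t$ can be followed from $s$;
(iii)~at most $3\eta m$ vertices lack one of their $2d$ edges.
\end{lemma}
\begin{proof}
An \emph{edge type} is an index $i$ together with a coloring of $B_{t-1}\cup a_iB_{t-1}$. For a pattern $P$, let $\mathrm{out}_i(P)$ be the type $(i,g\mapsto P(g))$, and let $\mathrm{in}_i(P)$ be the type $(i,g\mapsto P(a_i^{-1}g))$. Regard the types as basis vectors, and put
\[
\partial P=\sum_{i=1}^d\bigl(\mathrm{out}_i(P)-\mathrm{in}_i(P)\bigr).
\]
Let $p_0$ be as in~\eqref{eq:fail} for $|\Lambda|=\lceil4d/\eta+3\rceil^{|\Sigma|}$, and let $N=\lceil2|B_t|^2/p_0\rceil$.

We claim that for some $\sigma\in\Sigma$ there is a distribution $\mu$ on $f^{-1}(\sigma)$ with $\|\mathbb{E}_\mu\,\partial P\|_1\le\eta$. Suppose not. By the minimax theorem, for every $\sigma$ there is a vector $\xi_\sigma$, with entries in $[-1,1]$ indexed by the types, such that $\langle\xi_\sigma,\partial P\rangle>\eta$ for all $P\in f^{-1}(\sigma)$. Round its entries to the nearest multiple of $\eta/(2d)$. These inner products stay positive.

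Mark each edge of the tree by the vector $(\xi_\sigma(x))_{\sigma\in\Sigma}$, where $x$ is its type. This is a rule of radius $t-1$ with at most $|\Lambda|$ marks. Let $\cA$ consist of the tuples for which $\sum_i(\lambda_{a_i}-\lambda_{a_i^{-1}})$ has a positive coordinate. This is a target. The rule succeeds whenever the colors on $B_t$ are distinct, so it fails with probability at most $|B_t|^2/N<p_0$. This contradiction proves the claim.

Let $m_0=\lceil2dN^{|B_t|}/\eta\rceil$. Choose a list of $m_0$ patterns from $f^{-1}(\sigma)$ in which the multiplicity of each $P$ is within $1$ of $m_0\mu(P)$. The sum of $\partial P$ over the list has $\ell_1$-norm at most $\eta m_0+2dN^{|B_t|}\le2\eta m_0$.

The graph $S$ has $\lceil2d/\eta\rceil$ layers, each a copy of this list, so $m=m_0\lceil2d/\eta\rceil$. For each $i$ and each pair of consecutive layers, add a maximum matching of $a_i$-edges $s\to s'$, from the earlier layer to the later one, subject to $\mathrm{out}_i(P_s)=\mathrm{in}_i(P_{s'})$. At most $2\eta m_0$ edge ends are left unmatched between two layers, and $2dm_0$ more at the first and last layers. This gives~(iii).

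By construction, $P_{s\gamma}(h)=P_s(\gamma h)$ for every available letter $\gamma$ and every $h\in B_{t-1}$. Induction on the length of $g$ gives $P_{sg}(h)=P_s(gh)$ whenever the lengths of $g$ and $h$ sum to at most $t$. This gives~(ii).
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
Suppose that the algorithm takes at most $t-1$ rounds on $n$ vertices, and let $F$ be given by Lemma~\ref{lem:sparse}. We run the algorithm on simple labelled graphs by forgetting labels and directions, and numbering the ports according to a fixed order of the letters. Instances are padded to $n$ vertices with isolated vertices, which do not change the optimum.

\emph{Without identifiers.} Let $S$ be a path with $m=(2t+3)|F|$ vertices, in which each vertex has an edge of every label to the next one. The graph $F\times S$ is simple by Lemma~\ref{lem:sparse}(iii). If $s$ is not among the first or last $t+1$ vertices of $S$, then every $(b,s)$ has a neighbor with the same $\view_t$. The two give the same output, so both join the cover. The cover therefore has more than $(|F|-1)m$ vertices, which is more than twice the optimum by Claim~\ref{cl:product}. So this instance cannot fit in $n$ vertices, and $n<m|F|=2^{O(t^2)}$.

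\emph{With identifiers.} Take $\Sigma=\{0,1\}^{V(F)}$ and $\eta=1/(4|F||B_t|)$, and let $N$ and $m$ be given by Lemma~\ref{lem:homog}. For a vertex $b$ of $F$ and an injective map $I:B_t\to\{1,\dots,n\}$, consider the tree formed by the reduced words in $\view_t(b)$, with identifiers $I$. Let $A_b(I)=1$ if the algorithm, run on this tree with parameter $n$, puts the root in the cover within $t-1$ rounds. Otherwise let $A_b(I)=0$. The function $A_b$ depends on $b$ only through $\view_t(b)$.

Choose $N$ disjoint pools of $\lfloor n/N\rfloor$ identifiers. A \emph{transversal} $x$ picks an identifier $x(j)$ from each pool $j$. It defines the function $P\mapsto(A_b(x\circ P))_b$ from patterns to $\Sigma$. There are at most $Z=|\Sigma|^{N^{|B_t|}}$ such functions, so one of them, $f$, arises from at least a $1/Z$ fraction of the transversals.

We now use the box argument of Erd\H{o}s~\cite{Erd64}. Sample $q=m|F|$ identifiers independently from each pool. By Jensen's inequality, applied once per pool, all $q^N$ transversals of the samples define $f$ with probability at least $Z^{-q^N}$. Some identifier is sampled twice with probability at most $Nq^2/\lfloor n/N\rfloor$. This is smaller than $Z^{-q^N}$ once $n\ge n_0$, for some $n_0\le\twr(O(t))$. Assume that $n\ge n_0$. Then there are subpools of $q$ identifiers each, all of whose transversals define $f$.

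Apply Lemma~\ref{lem:homog} to $f$, and let $\sigma$ be the common value of $f(P_s)$. By part~(ii) and the injectivity of patterns, distinct words of $B_t$ lead from $s$ to distinct vertices. In particular, $G=F\times S$ is simple. Give the vertices of $G$ distinct identifiers, taking that of $(b,s)$ from subpool $P_s(1)$.

Suppose that all of $B_t$ can be followed from $s$. Then $(b,s)$ sees the tree of $\view_t(b)$, and the vertex reached by $g$ has an identifier from subpool $P_s(g)$. These subpools are distinct, so the identifiers extend to a transversal. Hence $(b,s)$ outputs $\sigma_b$.

Call $s$ \emph{good} if all of $B_{t+1}$ can be followed from it. Each word acts injectively, so by part~(iii) at most $3\eta m|B_t|<m/|F|$ vertices of $S$ are not good. Given $b$, choose a letter $\gamma$ with $\view_t(b\gamma)=\view_t(b)$. Then $\sigma_{b\gamma}=\sigma_b$. For good $s$, the adjacent vertices $(b,s)$ and $(b\gamma,s\gamma)$ both output this value, so it is $1$.

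The cover thus contains $(b,s)$ for every $b$ and every good $s$, which is more than $(|F|-1)m$ vertices. By Claim~\ref{cl:product}, $G$ has arboricity at most $2$ and this is more than twice the optimum. Hence $n<n_0\le\twr(O(t))$, that is, $t=\Omega(\log^* n)$.
\end{proof}

\end{document}
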